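# Coordinate-wise Fairness in Symmetric Network Congestion Games with Linear Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chakrabarty, Mehta, Nagarajan and Vazirani asked whether the minmax fair allocation of a symmetric network congestion game with linear costs can be approximated in every coordinate. For directed networks with $n$ players, we show that a factor of $n^{2/3-\delta}$ is $\mathcal{NP}$-hard to achieve for every fixed $\delta>0$, and we give a polynomial time algorithm with factor $O(n^{2/3})$. We also find the trade-off with prefix-sum approximation. For fixed $0\le\theta\le1/3$, prefix-sum factor $O(n^\theta)$ can be achieved together with coordinate-wise factor $O(n^{1-\theta})$, but not with $O(n^{1-\theta-\delta})$ unless $\mathcal P=\mathcal{NP}$.

**Categories and Subject Descriptors**

F.2.2 [**Theory of Computation**]: Nonnumerical Algorithms and Problems

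**Keywords**

Minmax fairness, Congestion games, Hardness of approximation

## 1. INTRODUCTION

In a symmetric network congestion game, identical players travel from a common source to a common sink, and an edge becomes more expensive as more of them use it. A planner who wants to be fair first minimizes the largest cost, then the second largest, and so on. The result is the *minmax fair allocation*.

Chakrabarty, Mehta, Nagarajan and Vazirani [2] proved that this allocation is $\mathcal{NP}$-hard to compute for linear costs. They also proved that the social optimum is a 3-prefix-sum approximation to it: for every $i$, the $i$ largest costs add up to at most three times their fair total. Such a guarantee says little about the players who should pay the least. Their paper closes by asking, among other things, whether some other algorithm gives a *coordinate-wise* approximation.

We answer this question by determining the best exponent of $n$. The answer rests on the fact that a fair allocation can be very unequal: one player may pay only an $O(1/n)$ fraction of what the others pay. An algorithm must then find a cheap path and keep most of the traffic away from it.

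### Our Results

All results concern directed networks with one source, one sink and linear costs.

- There are instances in which every social optimum and every pure Nash equilibrium misses a coordinate of the fair allocation by a factor $\Omega(n)$. We also show that a very unequal fair allocation must contain many nearly disjoint paths (Section 2).
- For every integer $k$ with $n^{2/3}\le k\le n$, we compute in polynomial time an allocation with coordinate-wise factor $O(k)$ and prefix-sum factor $O(n/k)$ (Section 3).
- Our main result is that, unless $\mathcal P=\mathcal{NP}$, neither the bound $n^{2/3}$ nor this trade-off can be improved by a factor $n^\delta$. In particular, a polynomial time algorithm that keeps a constant factor for the largest cost cannot have coordinate-wise factor $n^{1-\delta}$ (Section 4).

### Related Work

Congestion games are due to Rosenthal [11]. Fabrikant, Papadimitriou and Talwar [5] computed pure equilibria of symmetric network games by min-cost flow. With linear costs, these equilibria approximate the minmax cost within $5/2$, by a theorem of Christodoulou and Koutsoupias [3]. For divisible flow, Correa, Schulz and Stier-Moses [4] showed that minimizing the largest latency is $\mathcal{NP}$-hard. They also showed that optimal flows can be unequal when latencies are nonlinear.

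Coordinate-wise and prefix-sum approximation were developed by Kleinberg, Rabani and Tardos [9] and by Kumar and Kleinberg [10]. Hartman et al. [8] study another relaxation of lexicographic optimality, which we do not treat. For the question of [2] we know of no earlier upper bound below the easy $O(n)$, and of no earlier superconstant lower bound.

Our constructions are built around the network of Braess [1], and our reduction starts from the two disjoint paths problem [6]. Using many copies of that problem to obtain a polynomial gap is an idea from Guruswami et al. [7]. Xu et al. [12] proved inapproximability for the related task of finding a short path that has a disjoint partner. In our setting disjointness cannot be imposed, and the cheapest player has the lowest priority. Most of the work goes into making the fair allocation protect this player nevertheless.

### Notations and Problem Statement

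We are given $n$ players and a directed network $G$ with source $s$ and sink $t$. Parallel edges and cycles are allowed. Each edge $e$ has a rational *coefficient* $a_e\ge0$, and we write $a(P)=\sum_{e\in P}a_e$. An *allocation* gives each player a simple $s$–$t$ path. The *load* $l_e$ is the number of players on $e$, and a player on $P$ pays $\sum_{e\in P}a_el_e$. Polynomial time means polynomial in $n$ and the size of $G$.

The costs in an allocation $X$ are written $X_1\ge\dots\ge X_n$. A *fair allocation* $F$ minimizes this vector lexicographically, and a *social optimum* $O$ minimizes its sum. We say that $X$ has *coordinate-wise factor* $\alpha$ if $X_i\le\alpha F_i$ for all $i$. It has *prefix-sum factor* $\beta$ if $\sum_{j\le i}X_j\le\beta\sum_{j\le i}F_j$ for all $i$.

We use two known results.

**Fact 1** ([2], Section 3 and the proof of Claim 1). *With linear costs, a social optimum can be computed in polynomial time, and every social optimum satisfies $O_1\le3O_n$.*

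Hence $O_1$ is at most three times the average cost of any allocation. In particular,

$$F_1\le O_1\le\frac3i\sum_{j\le i}F_j\qquad(1\le i\le n).\tag{1}$$

**Fact 2** ([6]). *Given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, it is $\mathcal{NP}$-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.*

## 2. THE STRUCTURE OF FAIR ALLOCATIONS

### 2.1 Unequal Costs

**Lemma 2.1.** *For $1\le j\le n$ we have $F_1\le\lceil n/j\rceil F_{n-j+1}$.*

**Proof:** Take the paths of the $j$ cheapest players, and distribute all players over them, at most $\lceil n/j\rceil$ to each. No load grows by more than the factor $\lceil n/j\rceil$. So nobody pays more than $\lceil n/j\rceil F_{n-j+1}$. ■

Thus $F_1\le nF_n$, and the social optimum has coordinate-wise factor $3n$. This is tight up to a constant.

**Lemma 2.2.** *For every odd $n\ge3$ there is an instance in which every social optimum and every pure Nash equilibrium $X$ has $X_n\ge\frac n9F_n>0$.*

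**Proof:** Let $n=2h+1$ and $\varepsilon=1/(2n^2)$. Take edges $(s,u)$ and $(v,t)$ of coefficient $\varepsilon$, and an edge $(u,v)$ of coefficient $2/n$. Add $h$ parallel edges $(u,t)$ and $h$ parallel edges $(s,v)$ of coefficient 1.

Put one player on each unit edge and the last player on $(u,v)$. The former pay $1+\varepsilon(h+1)<2$, and the last pays at most $3/n$.

So in a fair allocation no unit edge is shared, and not everybody uses $(u,v)$. If some edge $(u,t)$ is used, then $(s,u)$ has load at most $h+1$, so all edges $(s,v)$ are used. The same holds with the two sides exchanged. Hence the allocation above is the fair one.

A social optimum has $X_1\le3X_n$. An equilibrium has $X_1\le2X_n$, since joining the cheapest player costs at most $2X_n$. In both cases $X_n\ge F_1/3\ge1/3$. ■

### 2.2 Nearly Disjoint Paths

In this example the expensive players hardly overlap. Something similar is true whenever $F_n$ is much smaller than $F_1$.

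**Lemma 2.3.** *Let $r$ be a positive integer with $2rF_n<F_1$. Then there is a set $T$ of $r$ players such that*

$$\sum_ea_et_e(t_e-1)\le4rF_n,$$

*where $t_e$ is the number of players of $T$ who use $e$ in $F$.*

**Proof:** Let $P_i$ be the path of player $i$, let $P$ be the path of a cheapest player, and put $c=F_n$. Lemma 2.1 gives $c>0$. Since $\sum_ia(P_i\cap P)=c$, fewer than $r$ players have $a(P_i\cap P)>c/r$. Let $S_0$ consist of these players and one player of cost $F_1$.

We build $T$ one player at a time. Suppose $|T|<r$, and put $S=S_0\cup T$, so that $|S|\le2r-1$. Consider moving all of $S$ to $P$. Each moved player then pays at most $c+|S|a(P)\le2rc<F_1$. If no other cost increased, we would have a lexicographically smaller vector. So the cost of some $i\notin S$ increases, that is,

$$0<\sum_{j\in S}\big(a(P_i\cap P)-a(P_i\cap P_j)\big)\le2c-\sum_{j\in T}a(P_i\cap P_j).$$

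Add this player to $T$. After $r$ steps, the sum of $a(P_i\cap P_j)$ over unordered pairs in $T$ is at most $2rc$. The sum in the lemma is twice this quantity. ■

## 3. APPROXIMATING EVERY COORDINATE

Fix an integer $k$ with $n^{2/3}\le k\le n$. The algorithm tries to reserve a shortest path for $k$ players, by making it look expensive to the others.

1. Find an $s$–$t$ path $R$ minimizing $a(R)$. If $a(R)=0$, put everybody on $R$ and stop.
2. Compute a social optimum $O$ of $G$.
3. Multiply the coefficients on $R$ by $k$, and compute a social optimum $Y$ of the resulting network $G'$.
4. Obtain $X$ from $Y$ by moving any $k$ players to $R$. Evaluate $X$ in $G$, and let $\rho$ be the cost of these $k$ players.
5. If $\rho\le O_1$ and $X_1\le61(n/k)O_1$, return $X$. Otherwise return $O$.

Write $M=F_1$ and $c=F_n$. We may assume $a(R)>0$, and we have $a(R)\le c$.

**Lemma 3.1.** *If $M\ge3kc$, then $\rho\le9kc$ and $X_1\le61(n/k)O_1$.*

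**Proof:** Let $r=\lfloor M/(3c)\rfloor$. Then $k\le r\le n$ and $2rc<M\le6rc$. Take $T$ from Lemma 2.3. Its players pay at most $M$ each, so $\sum_ea_et_e^2\le rM\le6r^2c$. Since $t_e$ is an integer, $t_e^2\le1+2t_e(t_e-1)$, and therefore

$$\sum_{e\in R}a_et_e^2\le c+8rc\le9rc.$$

Distribute all players over the paths of $T$, at most $2n/r$ to each. The total cost in $G'$ is at most

$$(2n/r)^2(6r^2c+9krc)\le60n^2c.$$

The same bound holds for $Y$. By Fact 1, no player of $Y$ pays more than $180nc$, in $G'$ or in $G$. If $y_e$ denotes the loads of $Y$, the Cauchy–Schwarz inequality gives

$$\sum_{e\in R}a_ey_e\le\Big(a(R)\sum_{e\in R}a_ey_e^2\Big)^{1/2}\le\Big(\frac{60n^2c^2}{k}\Big)^{1/2}\le8kc,$$

where the last step uses $n^2\le k^3$.

Step 4 adds at most $ka(R)\le kc$ to the cost of any path. Hence $\rho\le9kc$ and $X_1\le181nc\le61(n/k)M\le61(n/k)O_1$. ■

If instead $M<3kc$, then $O_1<9kc$ by (1). We can now bound both possible outputs.

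- *The output is $O$.* Either $M<3kc$, or Lemma 3.1 shows that the test failed because $O_1<\rho\le9kc$. In both cases $O_i\le9kc\le9kF_i$ for all $i$.
- *The output is $X$.* Then $\rho\le9kc$, either by Lemma 3.1 or because $\rho\le O_1<9kc$. So the last $k$ coordinates are within a factor $9k$. For $i\le n-k$, Lemma 2.1 gives $M\le(2n/k)F_i$, and so
$$X_i\le183(n/k)M\le366(n/k)^2F_i\le366kF_i.$$

In either case the largest cost is at most $61(n/k)O_1$, and (1) bounds the prefix sums. We have proved the following.

**Theorem 3.2.** *In a symmetric network congestion game with linear costs, for any integer $k$ with $n^{2/3}\le k\le n$, an allocation with coordinate-wise factor $366k$ and prefix-sum factor $183n/k$ can be found in polynomial time.*

## 4. COMPUTATIONAL COMPLEXITY

**Theorem 4.1.** *Fix $\delta>0$ and $0\le\theta<1/3$. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm for symmetric congestion games on directed networks with linear costs has either of the following guarantees:*

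*(a) coordinate-wise factor $O(n^{2/3-\delta})$;*

*(b) coordinate-wise factor $O(n^{1-\theta-\delta})$ together with $X_1\le O(n^\theta)F_1$.*

*This holds even if all coefficients are positive.*

We first describe the idea for (a), ignoring logarithms and the size of the disjoint paths instance $H$. Let $n=g^3$. We replace the edge $(u,v)$ of Lemma 2.2 by a *trunk* that runs through about $g$ copies of $H$, with coefficients about $g^{-3}$. A player who is alone on the trunk pays about $g^{-2}$.

If $H$ has no disjoint paths, the other players cannot avoid the trunk player, except by using about $g$ expensive edges. So either the trunk player pays about 1, or somebody pays about $g^2$.

If $H$ has disjoint paths, everybody can be routed at cost at most 20. We will show that this bound alone forces one player to be alone on the trunk. Three devices ensure this. *Towers* prevent extra load on the edges $(s,u)$ and $(v,t)$. *Patrols* prevent large numbers of tower players from changing to or from the trunk. *Locks* prevent individual players from doing so.

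### 4.1 The Network

Let $H$ be an instance of the problem in Fact 2, with $m\ge4$ vertices. Put $L=200m$ and $K=2mL$. Let $g\ge10K$ be a power of two, let $\lambda=1+\log_2g$, and let $n$ be an integer with $5Kg^2\le n\le g^3$. Define

$$q=\frac1{10Lg^3},\quad q_0=\frac1{10Ln},\quad b=\frac{320}{g^2},\quad\varepsilon=\frac{2K}{g^4},\quad h=300g+Kg(2g-1).$$

Note that $q\le q_0\le b$ and $h<2Kg^2$. The network has nodes $s,u,v,t$, edges $\sigma=(s,u)$ and $\tau=(v,t)$ of coefficient $\varepsilon$, and the following parts.

**Stations.** Take a red and a blue copy of $H$. In each copy replace every vertex $z$ by a path of seven edges, with incoming arcs attached to its start and outgoing arcs to its end. Identify the fourth edges of the red and blue paths of $z$, and call the result the *central edge* of $z$. Give all edges coefficient $q$. This is a *station*.

Its *red input* is the start of the red path of $s_1$, and its *red output* is the end of the red path of $t_1$. Its *blue input* and *blue output* are defined in the same way from the blue paths of $s_2$ and $t_2$.

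**Levels and bundles.** Every station will be *low*, *middle* or *high*, and its nodes have *level* 1, 10 or 19 accordingly. The source has level 0 and the sink has level 20. A *bundle* is a set of parallel edges. In a *regular* bundle, the coefficient is the gain in level, minus a stated *discount* if the bundle leaves $s$.

**Towers.** For each *scale* $\kappa\in\{1,2,4,\dots,g\}$ there are $g$ towers of type A and $g$ of type B. Each tower has a middle station, called its *main station*, and two bundles of $K\kappa$ edges that are not regular. Put $\omega_\kappa=8-\varepsilon(h+1)-K\kappa Lq$.

| Type | Bundle into the blue input | Bundle out of the blue output |
|---|---|---|
| A | from $u$, coefficient $\omega_\kappa$ | to $t$, coefficient 12 |
| B | from $s$, coefficient 12 | to $v$, coefficient $\omega_\kappa$ |

**Patrols.** A tower of scale $\kappa$ has one patrol route for each vertex $z$ of $H$. Two edges of the main station are the *posts* of $z$. In type A they are the second red edge and the sixth blue edge of $z$. In type B they are the second blue edge and the sixth red edge.

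Add nodes $p_z,p'_z$ to the main station. Add edges of coefficient $q$ from $p_z$ to the tails of both posts, and from the heads of both posts to $p'_z$. Then add a new low station and a new high station, both said to have scale $\kappa$, and four regular bundles of $\kappa$ edges:

- from $s$ to the blue input of the low station, with discount $\kappa Lq$;
- from the blue output of the low station to $p_z$;
- from $p'_z$ to the blue input of the high station;
- from the blue output of the high station to $t$.

**Direct edges.** Add a bundle of $300g$ edges $(u,t)$ and a bundle of $300g$ edges $(s,v)$, all of coefficient $20-\varepsilon(h+1)$. These *direct* edges and the tower edges of coefficient 12 are called *heavy*. Exactly $h$ heavy edges leave $s$, and the other $h$ enter $t$.

**The crowd.** Add one more middle station, whose central edges have coefficient $q_0$ instead of $q$. Add a regular bundle from $s$ to its blue input, with discount $1/10$. Add a regular bundle of the same size from its blue output to $t$. This size is fixed below.

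**The trunk.** List the stations: first the high ones, then the middle ones, then the low ones in nondecreasing order of scale. Add edges, called *links*, from $u$ to the first red input, from each red output to the next red input, and from the last red output to $v$. The first and last links have coefficient $b$. The link leaving the crowd station has coefficient $q_0$, and the others have coefficient $q$.

**Locks.** A *junction* is a central edge or a post in a red copy. From now on, the *red edges* are the links and those edges of the red copies that are not junctions. Each junction is preceded by one red and one non-red edge, and followed by one red and one non-red edge. Among these four edges, declare each pair of a red and a non-red edge *forbidden*.

An edge lies in at most four forbidden pairs. Replace every edge that lies in one by a *segment*, which is a path of nine edges of coefficient $q$. Segments that replace red edges are red. For each forbidden pair, reserve an even-numbered edge on each of its two segments, with no edge reserved twice. Call these the *gates* $e_1,e_2$ of the pair.

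The *lock* of the pair adds nodes $w,w',w_1,w_2,y,y',y_1,y_2$ to the station. For $i=1,2$ it has the following edges of coefficient $\gamma=q/10$:

$$w\to w_i,\quad w_i\to w',\quad w_i\to\mathrm{tail}(e_i),\qquad\mathrm{head}(e_i)\to y_i,\quad y'\to y_i,\quad y_i\to y.$$

It also has four regular bundles:

- three edges $(s,w)$, with discount $2q+8\gamma$;
- one edge $(s,y')$, with discount $2\gamma$;
- three edges $(y,t)$;
- one edge $(w',t)$, whose coefficient is raised by a *surcharge* of $2q+6\gamma$.

**Counting.** There are $2g\lambda(2m+1)+1\le6mg\lambda$ stations, each with at most $8m$ locks. So the patrols and locks have at most $4mg^2+192m^2g\lambda<Kg^2$ edges leaving $s$. Since $n\ge5Kg^2$, we can choose the size of the crowd bundles so that

$$n=N+2h+1,$$

where $N$ is the number of regular edges leaving $s$. There are also exactly $N$ regular edges entering $t$, and exactly $N$ regular edges from a level at most 1 to a level at least 10.

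All discounts are at most $0.1$, and $\omega_\kappa\ge7.9$. Thus every bundle edge has coefficient at least $0.9$. The network can be built in time polynomial in $g$.

Inside a station, a path that starts and ends in the two (subdivided) copies of $H$ stays in them. Indeed, each added patrol or lock node either cannot be reached from the copies or cannot reach them. The central edges of such a path trace a path in $H$. A path from an input to an output has at most $64m$ edges.

Finally, consider a player who uses $\sigma$, then only red edges and junctions, and then $\tau$. If $\sigma$ and $\tau$ have load $h+1$ and he is alone elsewhere, he pays at most

$$2\varepsilon(h+1)+2b+6mg\lambda Lq+Lq_0\ \le\ c^*:=\frac{9K^2+m\lambda}{g^2}<1.\tag{2}$$

### 4.2 Instances With and Without Disjoint Paths

**Lemma 4.2.** *If $H$ has the two disjoint paths, then $F_1\le20$.*

**Proof:** Let $Q_i$ be the path from $s_i$ to $t_i$. We use every bundle edge exactly once, so that $\sigma$ and $\tau$ will have load $h+1$.

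One player takes all links and follows $Q_1$ in every red copy. One player takes each direct edge and pays 20. The $K\kappa$ players of a tower follow $Q_2$ in the blue copy of its main station, paying at most $K\kappa Lq$ there. The crowd does the same in its own station, paying at most $nLq_0=1/10$ there.

The $\kappa$ players of the patrol for $z$ follow $Q_2$ in the blue copies of their low and high stations. In the main station they take the blue post if $z\in Q_1$, and the red post otherwise. They meet no other players and use at most $128m+19\le L$ edges outside bundles. So they pay at most $\kappa Lq$ on these edges.

Since $Q_1$ and $Q_2$ are disjoint, each forbidden pair has a segment that is still unused. Suppose its gate is $e_1$. Send two players through $w,w_1,e_1,y_1,y$, one through $w,w_2,w'$, and one through $y',y_2,y$. Each of these pays exactly 20.

The first player pays at most $c^*$. Everybody else pays at most 20, by the choice of $\omega_\kappa$ and the discounts. ■

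**Lemma 4.3.** *Suppose $H$ does not have the two disjoint paths, and let $X$ be an allocation with $X_n<1/(20L)$. Then $X_1\ge n/(30Kg^2)$. If $n=g^3$, then also $X_1\ge g^2/(5K\lambda)$.*

**Proof:** A cheapest player uses no bundle edge. So his path $P$ contains every link and crosses every station from red input to red output. By the assumption on $H$, anybody who crosses a station from blue input to blue output shares a central edge with $P$.

Call a player *close* if he uses an edge of $P$ of coefficient at least $q_0$. Since $nq_0/2=1/(20L)$, fewer than $n/2$ players are close.

There are at most $12Kg^2$ bundle edges outside the crowd bundles. A player who avoids them either takes the first link or enters the crowd station at its blue input. In the latter case he leaves by the outgoing link or by the blue output. In every case he is close. So one of these bundle edges has load at least $n/(24Kg^2)$, which gives the first bound.

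Now let $n=g^3$, so that $q=q_0$. The direct edges and the lock bundles together have at most $600g+384m^2g\lambda\le2Kg\lambda$ edges. Consider a player who avoids them. If he uses a link, he is close. Otherwise he enters his first station at its blue input. He then either leaves at its blue output, or goes from some $p'_z$ to a high station and crosses that from blue input to blue output. Again he is close. So one of these edges has load at least $g^2/(4K\lambda)$, which gives the second bound. ■

### 4.3 A Cheap Player is Forced

**Lemma 4.4.** *Every allocation $X$ with $X_1\le20$ has $X_n\le c^*$.*

**Proof:** Fix such an allocation. Heavy edges have coefficients above 10, so none is shared and nobody uses two.

Call a player *neutral* if he uses neither $\sigma$ nor $\tau$. He avoids $u$ and $v$ and travels from level 0 to level 20. Every edge on his path has coefficient at least its gain in level, except for a discount of at most $0.1$ on the first edge. Using a heavy edge, descending in level or sharing a bundle edge would cost him at least $0.9$ more. This proves our first claim.

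**Claim 1.** *A neutral player never descends in level. All his bundle edges are regular, and he is alone on them. Outside bundles he pays at most the discount of his first edge, minus any surcharge on his last edge.*

Let $N-D$ be the number of neutral players. In each of the three sets of $N$ regular edges counted in Section 4.1, exactly $D$ edges have no neutral user. Let $V$ be the number of unused heavy edges, and let $Z$ be the number of players who use both $\sigma$ and $\tau$. Write the loads of $\sigma$ and $\tau$ as $h+1+x_\sigma$ and $h+1+x_\tau$, and put $x=\max(x_\sigma,x_\tau)$.

There are $2h+1+D$ players who are not neutral. Counting their uses of $\sigma$ and $\tau$ gives

$$x_\sigma+x_\tau=D+Z-1.\tag{3}$$

Exactly $1+V+D$ of them use no heavy edge. Each of these either uses both $\sigma$ and $\tau$, or starts or ends with a regular edge that has no neutral user. There are $2D$ such edges, each of load at most $\lfloor20/0.9\rfloor=22$. Hence

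$$1+V+D\le Z+44D.\tag{4}$$

**Claim 2.** *The first and last links have total load at least $x+1$. In particular, $x<g^2/8$.*

Besides the first link, $h$ edges leave $u$. A player who shares one of them pays at least $15.8$ on it and arrives at a middle station. Links take him only to middle stations, low stations or $v$. Every bundle edge leaving a middle or low station costs at least $7.9$, so he must use the last link. Thus the load of $\sigma$ is at most $h$ plus the loads of the two links.

For $\tau$, argue backwards from $v$. Every bundle edge entering a middle or high station costs at least $7.9$, so a player who shares a bundle edge into $v$ must use the first link. Finally, each of the two links has load at most $20/b=g^2/16$. This proves Claim 2.

**Claim 3.** *$x\le0$.*

Suppose $x\ge1$. Then (3) gives $D+Z\le3x$, and (4) gives $V\le129x$. We will find more unused heavy edges than this. If $x=x_\sigma$, we consider the direct edges $(u,t)$ and the towers of type A. Otherwise we consider the direct edges $(s,v)$ and the towers of type B.

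A user of one of these direct edges would pay $20+\varepsilon x$. So $300g\le V\le129x$, and $x>2g$. Let $\kappa$ be the power of two with $8x\le\kappa g<16x$. Then $\kappa>16$, and $\kappa\le g$ by Claim 2. Moreover,

$$\varepsilon x>\frac{K\kappa}{8g^3}>K\kappa Lq,\qquad\text{so}\qquad12+\omega_\kappa+\varepsilon(h+1+x)>20.\tag{5}$$

Consider the $g$ towers of the chosen type and scale $\kappa$. Call one *intact* if, for every $z$, more than half the edges of the bundle entering $p_z$ have neutral users. These bundles go from level 1 to level 10. So at most $2D/\kappa\le6x/\kappa\le3g/4$ of the towers are not intact.

Fix an intact tower and a vertex $z$. More than eight neutral players reach $p_z$. The only way to avoid both posts is to leave the segment towards the red post through one of its two locks. Such a player must end with an edge $(y,t)$ of that lock, so at most six neutral players do this. Hence some neutral player passes through $p_z$ and a post of $z$.

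This player never descends. So his first edge enters a low station that comes no later on the trunk than the low station of this patrol. The low stations are ordered by scale, and lock discounts are below $3q$, so his discount is at most $\kappa Lq$. By Claim 1,

$$\text{for every }z,\text{ some post of }z\text{ in this tower has load at most }\kappa L.\tag{6}$$

We next show that every user of a heavy edge of this tower passes through both posts of some vertex.

- *Type A.* He is not neutral and does not end with $\tau$, so he starts with $\sigma$. Consider the last edge by which he enters the main station. It does not come from $s$. It does not come from $u$, by (5). It is not a patrol bundle edge, since $9+12>20$. So it is a link, and he crosses the station from red input to blue output. At the central edge of some $z$ he changes from the red copy to the blue copy, and thus uses both posts of $z$.
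- *Type B.* He ends with $\tau$. Consider the first edge by which he leaves the main station. For the same three reasons it does not go to $t$, does not go to $v$, and is not a patrol bundle edge. So he crosses from blue input to red output. At some $z$ he changes from blue to red, and again uses both posts of $z$.

By (6), at most $m\kappa L=K\kappa/2$ of the tower's $K\kappa$ heavy edges are used. At least $g/4$ towers are intact, so

$$V\ge\frac g4\cdot\frac{K\kappa}2\ge Kx>129x.$$

This contradiction proves Claim 3.

Now (3) gives $D+Z\le1$, while (4) excludes $D=Z=0$. Hence

$$D+Z=1\qquad\text{and}\qquad x_\sigma=x_\tau=0.$$

Exactly $N+h$ players avoid $\sigma$, so at least $N$ start with a regular edge. Neutral players are alone on their first edges, and at most one regular edge leaving $s$ has no neutral user. So every regular edge leaving $s$ is used. Likewise, every regular edge entering $t$ is used.

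**Claim 4.** *Exactly four players visit the nodes of any given lock. They use only its edges, its bundles and one of its gates. Nobody else uses that gate.*

A user of $(w',t)$ has the path $s,w,w_i,w',t$. He is neutral and can spend only $2\gamma$ outside bundles, so he is alone on all his edges. Say $i=2$.

At least two other players visit $w$, and at least one of them is neutral, because $D\le1$. All of them must continue through $w_1$ and $e_1$. On reaching the head of $e_1$, the neutral one has spent at least $2q+4\gamma$ of his allowance $2q+8\gamma$. Since $4\gamma<q$, he must continue through $y_1$ and $y$.

A user of $(s,y')$ is also neutral and can spend only $2\gamma$. So he too is alone on all his edges, and he must pass through $y_2$. At least three players leave $y$, so at least two travel from the head of $e_1$ through $y_1$ to $y$.

All five edges on the route from $w$ to $y$ through $e_1$ therefore have load at least two. The allowance $2q+8\gamma$ forces each load to be exactly two. So the two players who come from $w_1$ are the only users of $e_1$, and both continue to $y_1$. This proves Claim 4.

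Set aside the players who visit locks. They use no junction or link. Every remaining player traverses a segment completely or not at all, and in each forbidden pair one segment has no remaining user. Consequently, if a remaining player uses a red segment next to a junction, then all users of that junction enter and leave it by red segments.

Take any remaining player who uses a red edge, and follow his path forwards and backwards. It consists of $\sigma$, red edges, junctions and $\tau$, so he is counted by $Z$. Such a player exists, since by Claim 2 some link is used.

No player who was set aside shares an edge with him, by Claim 4. A remaining player who shares an edge other than $\sigma,\tau$ with him also uses a red edge, and is also counted by $Z$. But $Z\le1$. So he is alone outside $\sigma$ and $\tau$, and (2) applies. ■

### 4.4 Completing the Reduction

**Proof of Theorem 4.1:** If $H$ has the disjoint paths, Lemmas 4.2 and 4.4 give $F_1\le20$ and $F_n\le c^*=O((m^4+m\lambda)/g^2)$. We take $g$ to be the least power of two above $m^C$, for a sufficiently large constant $C$ depending on $\delta$ and $\theta$. We may assume that $m$ is large.

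(a) Let $n=g^3$. The assumed factor is $\alpha=O(g^{2-3\delta})$. If $H$ has the disjoint paths, the output satisfies

$$X_n\le\alpha c^*<\frac1{20L}\qquad\text{and}\qquad X_1\le20\alpha<\frac{g^2}{5K\lambda}.\tag{7}$$

Otherwise, by Lemma 4.3, no allocation meets both outer bounds. So the algorithm decides the problem of Fact 2.

(b) Decrease $\delta$ if necessary so that $\theta+\delta\le1/3$, and let $n=\lceil g^{2/(1-\theta-\delta/2)}\rceil$. The exponent lies strictly between 2 and 3, so $5Kg^2\le n\le g^3$. The assumed coordinate-wise factor is $O(g^2n^{-\delta/2})$, and the assumed factor for the largest cost is $O((n/g^2)\,n^{-\delta/2})$. If $H$ has the disjoint paths, the output therefore satisfies $X_n<1/(20L)$ and $X_1<n/(30Kg^2)$. Otherwise Lemma 4.3 rules this out. ■

A prefix-sum guarantee bounds the first coordinate in particular. Taking $k=\lceil n^{1-\theta}\rceil$ in Theorem 3.2, we obtain the trade-off.

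**Corollary 1.** *Fix $0\le\theta\le1/3$ and $\delta>0$. In symmetric congestion games on directed networks with linear costs, prefix-sum factor $O(n^\theta)$ and coordinate-wise factor $O(n^{1-\theta})$ can be achieved together in polynomial time. Unless $\mathcal P=\mathcal{NP}$, the second factor cannot be lowered to $O(n^{1-\theta-\delta})$ while keeping the first.*

**Remark:** A stronger assumption leaves only a polylogarithmic gap. Start from a 3-SAT formula with $\nu$ variables, so that $m=\nu^{O(1)}$, and take $g=2^{\lceil\sqrt\nu\rceil}$ and $n=g^3$. Then $m$ is polylogarithmic in $n$, and (7) holds for $\alpha=n^{2/3}/\log^Bn$ with a suitable constant $B$. A polynomial time algorithm with this factor would solve 3-SAT in time $2^{O(\sqrt\nu)}$.

## 5. CONCLUSIONS

For symmetric congestion games on directed networks with linear costs, the best exponent for coordinate-wise approximation of the fair allocation is $2/3$, unless $\mathcal P=\mathcal{NP}$. Under the same assumption, any polynomial improvement on the social optimum's factor of $\Theta(n)$ requires a polynomial loss in the largest cost.

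Our hard networks contain directed cycles, and the problem of Fact 2 is solvable in polynomial time on acyclic digraphs [6]. We do not know the right factor for acyclic or undirected networks. It would also be interesting to find the exponent for polynomial costs of higher degree.
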